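\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cb}{{\cal B}}
\newcommand{\cd}{{\cal D}}
\newcommand{\ce}{{\cal E}}
\newcommand{\ct}{{\cal T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{From Noisy Parities to Hardness of Learning Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
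\maketitle

\begin{abstract}
We show that on the uniform distribution, learning deterministic finite automata from noiseless examples is as hard as learning them with noise. Any efficient weak learner for noiseless automata yields polynomial-size circuits that learn automata accurately under classification noise of rate $\frac12-\frac1{\poly(n)}$. It also yields a polynomial-time algorithm for learning parity with noise (LPN) at such rates, and hence for learning DNF formulas on the uniform distribution.

Thus Pitt's question, whether automata are learnable on the uniform distribution, has a negative answer under a very weak form of the LPN assumption. Daniely and Vardi obtained this answer from Goldreich's pseudorandom generator. We also derive it from learning with errors with polynomial modulus, and extend it to samplable block sources. Finally, under low-noise LPN, efficient learners need $n^{w-1-o(1)}$ examples for layered automata of constant width $w$, although $O(n)$ examples suffice statistically.
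\end{abstract}

\section{Introduction}

Deterministic finite automata (DFAs) were among the first classes shown hard to PAC learn \cite{PW90,KV94}. The classical reductions let an automaton simulate a circuit by giving it many copies of the same input. Uniformly random strings contain no such copies, and Pitt \cite{Pitt89} asked whether automata can be learned from them. After three decades, Daniely and Vardi \cite{DV21} showed that they cannot, assuming that Goldreich's generator is secure at every polynomial stretch. In contrast, \emph{random} automata were recently shown to be learnable \cite{Cheng26}.

This leaves open how Pitt's problem relates to the other central problems of uniform-distribution learning, and in particular to learning parity with noise. A small automaton computes a parity, so LPN has long been known to imply hardness for \emph{probabilistic} automata and hidden Markov models \cite{KMRRSS94,MR05}. Those models produce the noise themselves. A deterministic automaton has no coins, and the learner sees its entire input. Nor can it evaluate a general pseudorandom function to imitate the noise, since it reads its input once and has logarithmic memory.

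In this work we show that an automaton can nevertheless supply its own noise. It keeps a counter of the answers computed so far. These answers look random to the learner, so they act as noise for the next answer. The process seems to need true randomness to get started. However, the automaton regularly halves its counter, and so it forgets how it started. We next describe the consequences and the related work.

\paragraph{Noisy parities.}
We prove that a weak learner for automata solves LPN in polynomial time, even when the labels are correct with probability only $\frac12+\frac1{\poly(n)}$. For constant noise, the hard automata have $O(\log\log n)$ bits of memory apart from their position in the input. Combined with \cite{FGKP09}, the result reduces uniform-distribution learning of DNF formulas to uniform-distribution learning of automata. The distribution-free reduction between these classes \cite{PW90} repeats the input and does not preserve uniformity.

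\paragraph{Classification noise.}
The argument is not special to parities. For polynomial-size circuits as learners, we prove that weakly learning automata without noise is equivalent to accurately learning them with random classification noise \cite{AL88}. The equivalence is unconditional and concerns worst-case targets.

\paragraph{Bounded width.}
Layered automata of width $2$ are efficiently learnable, and in the distribution-free model width $3$ is as hard as DNF \cite{EKR95}. On the uniform distribution we prove, under low-noise LPN, that width $w$ requires $n^{w-1-o(1)}$ examples. Already at width $3$ there is a nearly quadratic gap between efficient and inefficient learners.

\paragraph{Lattices.}
A rounded inner product modulo $q$ has width $q$, so the learning-with-rounding problem \cite{BPR12} is a special case of Pitt's problem. However, the reductions of \cite{BPR12,BGMRR16} from learning with errors (LWE) need $q$ to exceed the number of examples, whereas a learner may draw $\poly(q)$ of them. We overcome this, and base Pitt's problem on approximating worst-case lattice problems within polynomial factors.

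\paragraph{A summary of the contribution.}
\begin{itemize}
\item Reductions from LPN with inverse-polynomial bias, and from learning DNFs, to weakly learning noiseless automata on the uniform distribution.
\item Equivalence of noiseless and noisy learning of automata, for non-uniform learners.
\item An $n^{w-1-o(1)}$ lower bound for width $w$ under low-noise LPN.
\item Hardness of learning automata under LWE with polynomial modulus.
\item An extension from the uniform distribution to every samplable block source.
\end{itemize}

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the formal statements. Section~\ref{sec:technique} explains the ideas, and the appendix gives complete proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Vectors are written in bold, $[n]=\{1,\ldots,n\}$, and logarithms are in base $2$. We write $\Ber(p)$ for a bit with mean $p$, and $\Bin(K)$ for the sum of $K$ independent fair bits. The distance between two distributions is their total variation distance. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

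A \emph{$\delta$-noisy copy} of a bit $b$ equals $b$ with probability $\frac{1+\delta}2$ and $1-b$ otherwise. We call $\delta$ the \emph{bias}. A \emph{$\delta$-noisy example} of $f:\{0,1\}^n\to\{0,1\}$ consists of a uniform $\bz$ and a $\delta$-noisy copy of $f(\bz)$. Different examples are independent.

\subsection{Noisy linear equations}

Let $\chi$ be a distribution on $\Z_q$. Choose a secret $\bs\in\Z_q^n$ uniformly. A \emph{sample} is a pair $(\ba,\inner{\bs,\ba}+e)$, where $\ba\in\Z_q^n$ is uniform and $e\sim\chi$. We say that $\mathrm{LWE}(q,\chi)$ is \emph{hard} if no polynomial-time algorithm distinguishes polynomially many samples from uniform pairs with non-negligible advantage. The case $q=2$, $\chi=\Ber(\eta)$ is denoted by $\mathrm{LPN}(\eta)$.

Hardness of LPN is a standard assumption for constant $\eta$ \cite{BFKL93} and for $\eta=n^{-1/2}$ \cite{Ale03}. It is commonly conjectured for $\eta=n^{-\gamma}$ with any constant $\gamma<1$. The assumption becomes weaker as $\eta$ grows.

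Let $\chi_n$ be a centered Gaussian with standard deviation $\sqrt n$, rounded to the nearest integer. For polynomially bounded $q\ge n$, hardness of $\mathrm{LWE}(q,\chi_n)$ follows from the quantum hardness of approximating GapSVP within all polynomial factors \cite{Reg09,PRS17}.

\paragraph{Prior work on noiseless functions from noisy assumptions.}
Using pseudorandom output as the noise of later samples is familiar from LPN-based cryptography \cite{ACPS09,YS16}. Removing noise by rounding is due to \cite{BPR12}. Recently, Ding, Jain and Komargodski \cite{DJK26} constructed pseudorandom functions in $\mathsf{NC}^1$ from LPN and LWE. Qian \cite{Qian26} obtained $\mathsf{TC}^0$ pseudorandomness from worst-case lattices with polynomial modulus, and deduced noiseless hardness for neural networks. That work is the closest in spirit to Theorem~\ref{thm:lwe}. Small depth, however, does not give a small automaton on uniform inputs. A candidate weak pseudorandom function of constant width appears in \cite{BIPSW18}, where its security is a new conjecture.

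\subsection{Automata}

A \emph{layered automaton} of length $N$ and width $w$ reads $N$ bits from left to right. It has at most $w$ states at each position, and its transitions may depend on the position. It is also known as an ordered read-once branching program. We let $\ca_{N,w}$ be the class of functions that such automata compute.

On $\{0,1\}^N$, a DFA with $w$ states computes a function in $\ca_{N,w}$. Conversely, every function in $\ca_{N,w}$ is computed by a DFA with $Nw+2$ states that ignores everything after the first $N$ bits.

\subsection{PAC learning}

A learner is \emph{efficient} if it, and the evaluation of its hypothesis, take polynomial time. The hypothesis may be improper and randomized. The learner has \emph{advantage} $\alpha$ if for every target, with probability at least $\frac34$, its hypothesis has error at most $\frac12-\alpha$. A class is \emph{weakly learnable} if it has an efficient learner with inverse-polynomial advantage. Unless stated otherwise, examples are uniform and noiseless.

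We say that \emph{automata are weakly learnable} if $\ca_{N,N}$ is. For every constant $\epsilon>0$, padding the examples with random bits turns a weak learner for DFAs with $n^\epsilon$ states over $\{0,1\}^n$ into one for $\ca_{N,N}$. Hence our lower bounds apply to the formulation in \cite{DV21}.

\section{Results}
\label{sec:results}

\subsection{Noisy parities}

We begin with the reduction from LPN (see proof in Appendix~\ref{app:lpn}).

\begin{theorem}
\label{thm:lpn}
Suppose that automata are weakly learnable. Then there is an algorithm that, given $\delta_0>0$ and $\delta$-noisy examples of any parity on $n$ bits, for an unknown $\delta\ge\delta_0$, finds the parity with probability at least $\frac9{10}$ in time $\poly(n,1/\delta_0)$.

Moreover, if $\mathrm{LPN}(\eta)$ is hard for some constant $\eta<\frac12$, then $\ca_{N,w}$ is not weakly learnable for some $w=O(\log^2N)$.
\end{theorem}

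Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09} showed that a $\poly(n,1/\delta_0)$-time algorithm for noisy parities gives polynomial-time algorithms, on the uniform distribution, for learning DNF formulas and for agnostically learning parities. This yields the following.

\begin{corollary}
If automata are weakly learnable on the uniform distribution, then on that distribution polynomial-size DNF formulas, polynomial-size decision trees and $O(\log n)$-juntas are efficiently learnable, and parities are efficiently agnostically learnable.
\end{corollary}

\subsection{Classification noise}

The next theorem replaces parities by arbitrary automata (see proof in Appendix~\ref{app:noise}).

\begin{theorem}
\label{thm:noise}
Suppose that automata are weakly learnable, possibly by a non-uniform learner. Then for all $n,w$ and $\delta,\epsilon\in(0,1]$ there is a randomized circuit of size $\poly(n,w,1/\delta,1/\epsilon)$ with the following property. For every $f\in\ca_{n,w}$, given $\delta$-noisy examples of $f$ and an independent uniform point $\bz$, it outputs $f(\bz)$ with probability at least $1-\epsilon$.
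\end{theorem}

The converse is immediate, by taking $\delta=1$ and a small constant $\epsilon$. Thus, for non-uniform learners, it does not matter whether learning is weak or strong, or whether the labels are noisy.

\subsection{Bounded width}

Lower noise gives automata of constant width (see proof in Appendix~\ref{app:tree}).

\begin{theorem}
\label{thm:width}
Suppose that $\mathrm{LPN}(n^{-\gamma})$ is hard for a constant $\gamma\in(0,1)$. For all constants $w\ge2$ and $\beta>0$, no efficient algorithm learns $\ca_{N,w}$ with constant advantage from $N^{\gamma(w-1)-\beta}$ examples. Moreover, for every $w(N)=\omega(1)$, the class $\ca_{N,w(N)}$ is not weakly learnable.
\end{theorem}

Since $\log|\ca_{N,w}|=O(N)$ for constant $w$, an inefficient learner needs only $O(N)$ examples. We do not obtain a superpolynomial bound for any fixed width.

\subsection{Lattices}

The construction behind Theorem~\ref{thm:width} also applies to LWE (see proof in Appendix~\ref{app:tree}).

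\begin{theorem}
\label{thm:lwe}
Suppose that for every integer constant $C\ge1$, $\mathrm{LWE}(q,\chi_n)$ is hard, where $q$ is the power of two in $[n^C,2n^C)$. Then automata are not weakly learnable.
\end{theorem}

\subsection{Other distributions}

A sequence of distributions $\cd_n$ on $\{0,1\}^n$ is a \emph{samplable block source} (cf.\ \cite{CG88}) if the coordinates can be efficiently split into $n^{\Omega(1)}$ consecutive blocks with the following property. Given any values of the preceding blocks, the next block has min-entropy at least $h(n)=\omega(\log n)$ and can be sampled in polynomial time. For example, this covers every efficient bit-by-bit sampler whose conditional probabilities are bounded away from $0$ and $1$. We prove the following in Appendix~\ref{app:block}.

\begin{theorem}
\label{thm:block}
Theorems~\ref{thm:noise} and~\ref{thm:lwe}, and the first part of Theorem~\ref{thm:lpn}, remain true if ``automata are weakly learnable'' refers to any fixed samplable block source instead of the uniform distribution.
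\end{theorem}

We leave open whether large total min-entropy is enough.

\section{The technique}
\label{sec:technique}

As in \cite{DV21}, we use the learner only to distinguish examples labeled by an automaton from examples with random labels. The task is therefore to build a small automaton whose labels look random.

\subsection{A counter that forgets}

Suppose that noisy examples of a random function $f$ look random. Take $\kappa L$ independent such functions $f_{t,i}$, arranged in $\kappa$ rounds, and let each read its own block of the input. The automaton keeps a counter $c$. In round $t$ it performs
\[
c\;\leftarrow\;\floor{\frac{c+u_t+\sum_{i\in[L]}f_{t,i}(\bz_{t,i})}{2}},
\]
where $u_t$ is one more input bit. At the end it outputs $c\bmod 2$. The counter never exceeds $2L+1$.

Imagine that the counter started from a random binomial value. Because of the halving, this would change the output only with probability $O(L/2^\kappa)$. For $\kappa=\omega(\log n)$, a polynomial sample is unlikely to contain a single changed label. So we may assume that the initial randomness is there.

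A wide binomial hides an added bit at least as well as classification noise does. More precisely, the law of $\Bin(K)+2b$ can be generated, up to negligible error, from a noisy copy of $b$. We may therefore replace the values of the first round, one function at a time, by fresh random bits. These bits then form the binomial that hides the values of the second round, and so on. After the last round the label is a fair coin.

Hiding a bit by binomial noise comes from differential privacy \cite{DKMMN06}, as does the simulation of a private mechanism from a noisy bit \cite{KOV15}. Running a chain until it forgets its initial state is the idea of coupling from the past \cite{PW96}.

\subsection{Worst-case targets}

A hard function need not look completely random. For Theorem~\ref{thm:noise} we maintain a forecast $p(\bz)\in[0,1]$ of $f(\bz)$. If the forecast is often undecided, then bits drawn from it contain enough fair coins to drive the counter. The learner must then be able to tell noisy values of $f$ from noisy draws of $p$, and this lets us improve $p$. The update is the standard one from the regularity and multicalibration literature \cite{TTV09,HKRR18}. The minimax theorem then takes us from random targets to all targets.

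\subsection{A tree of samples}

When the noise is small we can avoid counting. We arrange noiseless samples in a tree of constant depth, and compute the noise of each node from the outputs of its children. If the leaves had true noise, every level would be pseudorandom. Since a node rarely reacts to a change in a child, the root almost never depends on that noise.

For LPN the noise of a node is the AND of its children, which costs one extra state per level. For LWE we round the output of each node. A level then multiplies the width by $O(n)$, but divides the influence of the leaves by $\Omega(q/n^2)$.

\begin{thebibliography}{99}
\small
\bibitem{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.
\bibitem{AL88} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2(4), 1988.
\bibitem{ACPS09} B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}, 2009.
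\bibitem{BPR12} A.~Banerjee, C.~Peikert, and A.~Rosen. Pseudorandom functions and lattices. In \emph{EUROCRYPT}, 2012.
\bibitem{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.
\bibitem{BGMRR16} A.~Bogdanov, S.~Guo, D.~Masny, S.~Richelson, and A.~Rosen. On the hardness of learning with rounding over small modulus. In \emph{TCC}, 2016.
\bibitem{BIPSW18} D.~Boneh, Y.~Ishai, A.~Passel\`egue, A.~Sahai, and D.~Wu. Exploring crypto dark matter. In \emph{TCC}, 2018.
\bibitem{Cheng26} Y.~Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
\bibitem{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 17(2), 1988.
\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
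\bibitem{DJK26} Y.~Ding, A.~Jain, and I.~Komargodski. Pseudorandom functions in $\mathsf{NC}^1$ from LWE/LPN/CDH. arXiv:2608.25213, 2026.
\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
\bibitem{EKR95} F.~Erg\"un, S.~R. Kumar, and R.~Rubinfeld. On learning bounded-width branching programs. In \emph{COLT}, 1995.
\bibitem{FGKP09} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 39(2), 2009.
\bibitem{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{KOV15} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.
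\bibitem{KMRRSS94} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.
\bibitem{KV94} M.~Kearns and L.~G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 41(1), 1994.
\bibitem{MR05} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. In \emph{STOC}, 2005.
\bibitem{PRS17} C.~Peikert, O.~Regev, and N.~Stephens-Davidowitz. Pseudorandomness of ring-LWE for any ring and modulus. In \emph{STOC}, 2017.
\bibitem{Pitt89} L.~Pitt. Inductive inference, DFAs, and computational complexity. In \emph{Analogical and Inductive Inference}, 1989.
\bibitem{PW90} L.~Pitt and M.~K. Warmuth. Prediction-preserving reducibility. \emph{J. Comput. Syst. Sci.}, 41(3), 1990.
\bibitem{PW96} J.~Propp and D.~Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, 9, 1996.
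\bibitem{Qian26} C.~Qian. Information loss is all you need: $\mathsf{TC}^0$ pseudorandomness from worst-case lattices. arXiv:2611.05136, 2026.
\bibitem{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.
\bibitem{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem{YS16} Y.~Yu and J.~Steinberger. Pseudorandom functions in almost constant depth from low-noise LPN. In \emph{EUROCRYPT}, 2016.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Two basic lemmas}

A \emph{tester} for a class is a polynomial-time algorithm with two properties. On noiseless examples of any function in the class, it accepts with probability at least $\frac23$. If the labels are fair bits, independent of each other and of all the inputs, it accepts with probability at most $\frac13$.

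\begin{lemma}
\label{lem:tester}
An efficient learner with advantage $\alpha\ge1/\poly(N)$ that uses $m$ examples yields a tester that uses $m+O(1/\alpha^2)$ examples, on the same input distribution.
\end{lemma}
\begin{proof}
Run the learner, enforcing its time bounds, and evaluate its hypothesis on $\lceil 100/\alpha^2\rceil$ further examples. Accept if the empirical error is at most $\frac12-\frac\alpha2$. With random labels the expected error is exactly $\frac12$. Both properties follow from Hoeffding's inequality.
\end{proof}

\begin{lemma}
\label{lem:binomial}
Let $\delta\in(0,1]$, $\kappa\ge1$ and $K\ge32\kappa/\delta^2$. There is a randomized map $\Sim:\{0,1\}\to\Z$ such that for each $b\in\{0,1\}$, if $y$ is a $\delta$-noisy copy of $b$, then $\Sim(y)$ is within distance $3\cdot2^{-\kappa}$ of $\Bin(K)+2b$. Given $\delta$, the map is computable in time $\poly(K)$.
\end{lemma}
\begin{proof}
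Let $P_b$ be the law of $\Bin(K)+2b$. Put $h=K/2$ and $I=\{v\in\Z:|v-h-1|\le\delta K/4\}\subseteq[2,K]$. The reflection $v\mapsto K+2-v$ preserves $I$ and exchanges $P_0$ and $P_1$, so $P_0(I)=P_1(I)$. Since $\delta K\ge8$, Hoeffding's inequality gives
\[
1-P_0(I)\le\Pr\left[|\Bin(K)-h|\ge\delta K/8\right]\le2e^{-\delta^2K/32}\le2\cdot2^{-\kappa}.
\]
For $v=h+1+u\in I$ we have
\[
\frac{P_1(v)}{P_0(v)}=\frac{(h+1+u)(h+u)}{(h+1-u)(h-u)},
\qquad\text{so}\qquad
\frac{|P_1(v)-P_0(v)|}{P_1(v)+P_0(v)}=\frac{|u|(2h+1)}{h(h+1)+u^2}\le\frac{4|u|}{K}\le\delta.
\]
Hence for $y\in\{0,1\}$ the formula
\[
Q_y(v)=\frac1{2P_0(I)}\left(P_0(v)+P_1(v)+\frac{2y-1}{\delta}\big(P_1(v)-P_0(v)\big)\right),\qquad v\in I,
\]
defines a probability distribution. The mixture $\frac{1+\delta}2Q_b+\frac{1-\delta}2Q_{1-b}$ is exactly $P_b$ conditioned on $I$. Let $\Sim(y)$ sample from $Q_y$ to accuracy $2^{-\kappa}$.
\end{proof}

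\subsection{The counter automaton}

Fix $n,w,\delta,\epsilon$. Let $r=\max\{r_0,n,w,\lceil1/\delta\rceil,\lceil1/\epsilon\rceil\}$, where $r_0$ is a sufficiently large constant that depends only on the tester. Set
\[
\kappa=\lceil\log^2r\rceil,\qquad K=\lceil32\kappa/\delta^2\rceil,\qquad L=\lceil2K/\epsilon\rceil,\qquad J=\kappa L,
\]
and let $w'=(2L+2)w$ and $N=\max\{\kappa(Ln+1),w'\}$. All these quantities are $\poly(r)$.

An \emph{ensemble} $\ce$ is a distribution on pairs $(f,p)$, where $f\in\ca_{n,w}$ and $p:\{0,1\}^n\to[0,1]$. Its \emph{uncertainty} is $\E[2\min\{p(\bz),1-p(\bz)\}]$, where $(f,p)\sim\ce$ and $\bz$ is uniform. A \emph{true sample} is obtained by drawing one pair $(f,p)\sim\ce$ and then $m$ independent $\delta$-noisy examples of $f$. A \emph{forecast sample} is obtained in the same way, except that in each example $f(\bz)$ is replaced by a fresh $\Ber(p(\bz))$ bit before the noise is applied.

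\begin{lemma}
\label{lem:main}
Suppose that $\ca_{N,w'}$ has a tester $\ct$ that uses $m$ examples, and let $\ce$ have uncertainty at least $\epsilon$. Then there is a randomized procedure $\cb$ such that
\[
\Pr[\cb\text{ accepts a true sample}]-\Pr[\cb\text{ accepts a forecast sample}]\ge\frac1{4J}.
\]
For every fixing of its randomness, $\cb$ is a circuit of size $\poly(r)$, where the bound does not depend on $\ce$. If $f$ is a uniformly random parity and $p\equiv\frac12$, then $\cb$ is a $\poly(r)$-time algorithm.
\end{lemma}
\begin{proof}
\emph{The automaton.}
Identify the positions $j\in[J]$ with the pairs $(t,i)\in[\kappa]\times[L]$ in lexicographic order, and call $t$ the round of $j$. Draw $(f_j,p_j)\sim\ce$ independently for all $j$. An input consists of $\kappa$ rounds, where round $t$ contains a bit $u_t$ and blocks $\bz_{t,1},\ldots,\bz_{t,L}\in\{0,1\}^n$. It is padded to length $N$ with ignored bits. Put $b_j=f_j(\bz_j)$, and define
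\[
c_0=0,\qquad c_t=\floor{\frac{c_{t-1}+u_t+\sum_{i\in[L]}b_{t,i}}2},\qquad F=c_\kappa\bmod2.
\]
By induction $c_t\le L$, so the running sum stays in $\{0,\ldots,2L+1\}$. An automaton only needs to store this sum and the state of the current $f_j$. Thus $F\in\ca_{N,w'}$.

For real $x$ and integer $v$ we have $\floor{(\floor{x}+v)/2}=\floor{(x+v)/2}$. Another induction therefore gives $F=\lambda(W)$, where
\[
W=\sum_{t=1}^\kappa2^t\Big(u_t+\sum_{i\in[L]}b_{t,i}\Big)
\qquad\text{and}\qquad
\lambda(x)=\floor{x/2^{\kappa+1}}\bmod2.
\]

\emph{The hybrids.}
For $0\le j\le J$ we define a distribution $H_j$ on $m$ examples. Draw the $J$ pairs once. For each example, draw a uniform input and a fresh $X_0\sim\Bin(K)$. At positions $j'\le j$ let $b_{j'}$ be a fresh $\Ber(p_{j'}(\bz_{j'}))$ bit, and at positions $j'>j$ let $b_{j'}=f_{j'}(\bz_{j'})$. The label is $\lambda(W+X_0)$.

We generate a $\Ber(a)$ bit in two steps. With probability $2\min\{a,1-a\}$ we declare it \emph{free} and toss a fair coin. Otherwise we give it its more likely value. Consider one example, and one round whose positions are all at most $j$. The pairs and the blocks at different positions are independent, so these positions are free independently, each with probability at least $\epsilon$. By the Chernoff bound,
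\begin{equation}
\label{eq:free}
\Pr[\text{the round has fewer than $K$ free positions}]\le e^{-\epsilon L/8}\le2^{-\kappa}.
\end{equation}

\emph{The first hybrid.}
Because of the bits $u_t$, the residue $W\bmod2^{\kappa+1}$ is uniform on the $2^\kappa$ even residues. Since $0\le X_0\le K$, we have $\Pr[\lambda(W+X_0)\ne\lambda(W)]\le K2^{-\kappa}$. Hence $\ct$ accepts $H_0$ with probability at least $\frac23-mK2^{-\kappa}$.

\emph{The last hybrid.}
In $H_J$, condition on everything except the coins at the first $K$ free positions of round $\kappa$ in each example. By \eqref{eq:free}, these positions exist in all examples except with probability $m2^{-\kappa}$. The labels are then independent, and each has the form $\floor{(c+\Bin(K))/2}\bmod2$ for a fixed integer $c$. The nontrivial Fourier coefficients of $\Bin(K)\bmod4$ have absolute values $2^{-K/2}$, $0$ and $2^{-K/2}$. So each label is within distance $2^{-K/2}\le2^{-\kappa}$ of a fair bit. Hence $\ct$ accepts $H_J$ with probability at most $\frac13+2m2^{-\kappa}$.

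\emph{Consecutive hybrids.}
Let $j$ be in round $t$, and consider one example of $H_{j-1}$ or $H_j$. If $t=1$, let $X=X_0$. If $t>1$, let $X$ be the sum of the coins at the first $K$ free positions of round $t-1$. Provided that these positions exist,
\[
W+X_0=R+2^{t-1}(X+2b_j),
\]
where $R$ is the sum of the remaining terms. Given the pairs, the input, the set of free positions, $R$ and $b_j$, the variable $X$ has law $\Bin(K)$.

On input $(\bz^e,y^e)_{e\in[m]}$, the procedure $\cb$ picks $j\in[J]$ uniformly and draws the pairs at all other positions. For each $e$ it builds an input with $\bz_j=\bz^e$ and all other bits uniform. It samples $R$, which does not involve $(f_j,p_j)$, and assigns the label
\[
\lambda\big(R+2^{t-1}\Sim(y^e)\big).
\]
If there are too few free positions it assigns the label $0$. Finally it runs $\ct$ on the resulting examples.

The bit $y^e$ is a $\delta$-noisy copy of $b_j$, where $b_j$ is distributed as in $H_{j-1}$ for a true sample, and as in $H_j$ for a forecast sample. By Lemma~\ref{lem:binomial} and \eqref{eq:free}, the examples built by $\cb$ are within distance $4m2^{-\kappa}$ of the respective hybrid. Averaging over $j$ and telescoping, the difference in the acceptance probabilities is at least
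\[
\frac1J\Big(\frac13-m(K+2)2^{-\kappa}\Big)-8m2^{-\kappa}\ge\frac1{4J}.
\]
The inequality holds for large $r_0$, because $m,K,J\le\poly(r)$ and $2^{-\kappa}\le r^{-\log r}$.

\emph{Complexity.}
Fix the randomness of $\cb$. Then each example given to $\ct$ consists of $\bz^e$, constant bits, and a label that is a fixed function of the single bit $y^e$. This proves the bound on the circuit size. For parities with $p\equiv\frac12$, every sampling step above takes polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}
\label{app:lpn}

Apply Lemmas~\ref{lem:tester} and~\ref{lem:main} with $w=2$, $\epsilon=1$, a uniformly random parity $f$, and $p\equiv\frac12$. A true sample consists of samples of $\mathrm{LPN}(\frac{1-\delta}2)$, and a forecast sample is uniform. Thus $\cb$ distinguishes them with advantage $\frac1{4J}$ in time $\poly(n,1/\delta)$. For constant $\delta$, the tester is needed only for width $w'=O(\log^2n)$ and length $N\ge n$. This proves the second part.

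For the first part, suppose first that $\delta$ is known, and let $\bs$ be the unknown parity. We use the usual search-to-decision reduction. To find $s_i$, take $m$ examples and replace the $i$-th coordinate of each input by a fresh random bit. Then add to all labels the values of a single uniformly random parity. If $s_i=0$ the result is a true sample, and if $s_i=1$ it is uniform. Estimate the acceptance probability of $\cb$ on this distribution and on uniform samples, each to within $\frac1{20J}$. Comparing the estimates reveals $s_i$. With $O(J^2\log(2n))$ repetitions for each estimate, we recover $\bs$ with probability at least $0.99$.

Now suppose that only $\delta_0$ is known. Let $M=\poly(n,1/\delta_0)$ bound the number of examples used above, over all biases in $[\delta_0,1]$. Run the algorithm for every bias on a grid of spacing $\frac1{100M}$ in this interval. At the grid point nearest to $\delta$, the examples are within distance $0.01$ of those that the algorithm expects. So with probability at least $0.98$ the list of outputs contains $\bs$. Every other parity agrees with a noisy label with probability exactly $\frac12$. Hence $\poly(n,1/\delta_0)$ further examples identify $\bs$ in the list with probability at least $0.99$.\qed

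\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

We obtain error $2\epsilon$, and the theorem follows by halving $\epsilon$. First fix a distribution $\Pi$ on $\ca_{n,w}$. We construct a circuit of size $\poly(r)$ whose error is at most $\epsilon$ on average over $f\sim\Pi$.

Let $m,J$ be as in Lemma~\ref{lem:main}, and put $\tau=\frac1{4Jm}\le\frac\epsilon2$. A \emph{forecaster} uses $\delta$-noisy examples of $f$ and internal randomness to produce a function $p:\{0,1\}^n\to[0,1]$. Together with $\Pi$, it defines an ensemble. All expectations below are over $f$, the run of the forecaster, and a fresh uniform $\bz$. Let $\Phi=\E(f(\bz)-p(\bz))^2$, and let $\hat f(\bz)$ be the indicator of $p(\bz)\ge\frac12$. We start from $p\equiv\frac12$, for which $\Phi=\frac14$.

Suppose that $\Pr[\hat f(\bz)\ne f(\bz)]>\epsilon$. We claim that the forecaster can also produce a function $g:\{0,1\}^n\to\{-1,0,1\}$ such that
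\begin{equation}
\label{eq:progress}
\E\big[g(\bz)(f(\bz)-p(\bz))\big]\ge\tau.
\end{equation}

If the uncertainty of the ensemble is less than $\epsilon$, take $g=1-2\hat f$. Then $g\cdot(f-\hat f)$ is the indicator of $\hat f\ne f$, and $g\cdot(\hat f-p)=-\min\{p,1-p\}$. So the left-hand side of \eqref{eq:progress} is at least $\epsilon-\frac\epsilon2\ge\tau$.

Otherwise Lemma~\ref{lem:main} applies. Fix the randomness of $\cb$ so that its advantage is still at least $\frac1{4J}$. Pass from a forecast sample to a true sample by changing one example at a time. At some index $e$, this change raises the acceptance probability by at least $\tau$. The forecaster fills the places before $e$ with fresh noisy examples of $f$, and the places after $e$ with examples that it generates from $p$. Let $\cb'(\bz,y)$ be the output of $\cb$ when $(\bz,y)$ is put in place $e$, and let $g(\bz)=\cb'(\bz,1)-\cb'(\bz,0)$. Given $\bz$, the probabilities that $y=1$ in a true example and in a forecast example differ by $\delta(f(\bz)-p(\bz))$. Hence $\delta\cdot\E[g(\bz)(f(\bz)-p(\bz))]\ge\tau$, which implies \eqref{eq:progress}.

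In either case, replace $p$ by $p+\tau g$, clipped to $[0,1]$. Clipping cannot increase $\Phi$, so the new value is at most $\Phi-2\tau^2+\tau^2$. The process therefore stops after at most $\frac1{4\tau^2}$ updates, and then $\hat f$ has error at most $\epsilon$.

Each update stores at most one circuit $\cb$ and $m-1$ examples, and all values of $p$ are multiples of $\tau$. Evaluating $p$ at a point takes one pass over the stored updates, and creating an update takes at most $m$ evaluations. After fixing the internal randomness by averaging, we have a deterministic circuit with average error at most $\epsilon$. Its size is at most some $S=\poly(r)$ that does not depend on $\Pi$.

Finally, consider the finite zero-sum game in which one player chooses $f\in\ca_{n,w}$, the other chooses a circuit of size at most $S$, and the payoff is the probability of error. By the minimax theorem, some distribution on circuits has error at most $\epsilon$ for every $f$. Since $\log|\ca_{n,w}|\le\poly(r)$, Hoeffding's inequality and a union bound give a list of $\poly(r)$ such circuits whose average error is at most $2\epsilon$ for every $f$. The required circuit runs a random member of the list.\qed

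\subsection{Proofs of Theorems~\ref{thm:width} and~\ref{thm:lwe}}
\label{app:tree}

Let $q\le\poly(n)$ be a power of two. For $v\in\Z_q=\{0,\ldots,q-1\}$, let $\rho(v)$ be the indicator of $v\ge q/2$. Let $\ell\le n$, let $\psi:\{0,1\}^\ell\to\Z_q$ be efficiently computable, and let $\chi$ be the law of $\psi$ on a uniform input.

Consider a complete $\ell$-ary tree with a constant number $d$ of levels, whose leaves are at level $1$. The input gives a vector $\ba_v\in\Z_q^n$, written in binary, for every node $v$. The nodes are listed in post-order. Choose independent uniform secrets $\bs_1,\ldots,\bs_d\in\Z_q^n$. For a node $v$ at level $t$ define
\[
Y_v=\rho\big(\inner{\bs_t,\ba_v}+e_v\big).
\]
Here $e_v=0$ at a leaf, and $e_v=\psi(Y_{v_1},\ldots,Y_{v_\ell})$ at a node with children $v_1,\ldots,v_\ell$. Let $G$ be the value at the root. Define $\tilde Y_v$ and $\tilde G$ in the same way, except that every leaf of every example receives fresh noise from $\chi$.

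\begin{lemma}
\label{lem:tree}
If $\mathrm{LWE}(q,\chi)$ is hard, then polynomially many examples labeled by $\tilde G$ are computationally indistinguishable from randomly labeled examples.
\end{lemma}
\begin{proof}
For $t\in[d]$, let $H_t$ be obtained by replacing all values at level $t$ by independent fair bits, and let $H_0$ be the distribution given by $\tilde G$. The labels in $H_d$ are random.

In $H_{t-1}$ the noises at level $t$ are independent draws from $\chi$, and they are independent of the inputs. Given challenge pairs $(\ba,y)$, assign one to each node $v$ at level $t$ of each example, by setting $\ba_v=\ba$ and $\tilde Y_v=\rho(y)$. Draw the other inputs and the secrets of the higher levels, and compute the labels. LWE samples produce $H_{t-1}$, and uniform pairs produce $H_t$.
\end{proof}

Except with probability $d2^{-n}$, every secret has an odd coordinate. Fix such secrets. Then each $\inner{\bs_t,\ba_v}$ is uniform and independent of everything below $v$. In particular, each of $Y_v$ and $\tilde Y_v$ is a fair bit. The pairs $(Y_v,\tilde Y_v)$ at different nodes of one level are independent. Let $\pi_t=\Pr[Y_v\ne\tilde Y_v]$ for a node $v$ at level $t$.

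If $m\pi_d=o(1)$, then $m$ examples of $G$ are within distance $o(1)$ of $m$ examples of $\tilde G$. By Lemma~\ref{lem:tree}, no class that contains all the functions $G$ then has a tester that uses $m$ examples. It remains to bound $\pi_d$ and the width of $G$.

\subsubsection{Proof of Theorem~\ref{thm:width}}

Take $q=2$, $d=w-1$ and $\ell=\floor{\gamma\log n}$, and let $\psi$ be the AND function. Then $\chi=\Ber(\eta)$ with $\eta=2^{-\ell}\in[n^{-\gamma},2n^{-\gamma})$. The problem $\mathrm{LPN}(\eta)$ is hard, since we can add noise to samples of $\mathrm{LPN}(n^{-\gamma})$.

A leaf is a parity and has width $2$. At a higher node we evaluate the children in turn, using one extra state to record that an earlier child had value $0$. The resulting AND is the initial value of a parity computation. So level $t$ has width $t+1$, and $G$ has width $w$. Its length is $n(1+\ell+\cdots+\ell^{d-1})=n^{1+o(1)}$. Given $N$, take the largest $n$ for which this length is at most $N$, and pad the input.

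We have $\pi_1=\eta$. At a higher node, switch the children from $Y$ to $\tilde Y$ one at a time. A switch changes the AND only if the two values of that child differ and the other $\ell-1$ children have value $1$. By independence, $\pi_{t+1}\le\ell2^{-(\ell-1)}\pi_t=2\ell\eta\pi_t$. Therefore
\[
\pi_d\le(2\ell)^{w-2}\eta^{w-1}=N^{-\gamma(w-1)+o(1)}.
\]
This rules out testers for $\ca_{N,w}$ that use $N^{\gamma(w-1)-\beta}+O(1)$ examples, and Lemma~\ref{lem:tester} gives the first part.

A weak learner for width $w(N)=\omega(1)$ would give a tester that uses $N^a$ examples for some constant $a$. For large $N$ it is also a tester for any constant width $w$. Choosing $w$ with $\gamma(w-1)>a$ gives a contradiction.\qed

\subsubsection{Proof of Theorem~\ref{thm:lwe}}

Suppose that $\ca_{N,N}$ has a tester that uses $m=N^a$ examples, for an integer $a$. Let $C=3a+4$, and let $q$ be the power of two in $[n^C,2n^C)$. Take $d=C$ and $\ell=n$.

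View $\{0,1\}^n$ as a set of integers. Using the quantiles of $\chi_n$, we obtain an efficiently computable nondecreasing map $\psi:\{0,1\}^n\to\{-n,\ldots,n\}$ whose law $\chi$ is within distance $2^{-\Omega(n)}$ of $\chi_n$. Hence $\mathrm{LWE}(q,\chi)$ is hard.

The map $\psi$ can be computed in width $4n+1$ by reading the most significant bit first. Indeed, a prefix either determines the value of $\psi$, which has $2n+1$ possibilities, or is one of at most $2n$ prefixes of its length whose interval contains a jump of $\psi$. A leaf has width $q$. At a higher node we store the state of $\psi$ together with the state of the current child, and then compute a sum modulo $q$. So $G$ has width at most $q(4n+1)^{C-1}$ and length at most $2n^C\log q$. For large $n$, both are at most $N=n^{3C}$.

All noises lie in $[-n,n]$. Thus $Y_v\ne\tilde Y_v$ only if $\inner{\bs_t,\ba_v}$ is within distance $n$ of $0$ or $q/2$ modulo $q$. This has probability at most $6n/q$. At an internal node some child must also disagree, which is an independent event. So $\pi_1\le6n/q$ and $\pi_{t+1}\le(6n^2/q)\pi_t$. For $n\ge6$ we get
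\[
m\pi_d\le n^{3aC}\cdot n^{-C(C-3)}=n^{-C},
\]
a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:block}}
\label{app:block}

The proofs above use the learner only through a tester for $\ca_{N,N}$ on the uniform distribution. We build one from a tester for $\ca_{n,n}$ on $\cd_n$.

Choose $n=\poly(N)$ such that $n\ge2N$ and $\cd_n$ has at least $N$ blocks. For $j\in[N]$, draw a uniform vector $\br_j$ of the length of the $j$-th block. For a string $\bz$ with blocks $\bz_1,\bz_2,\ldots$, let
\[
\phi(\bz)=(\inner{\br_1,\bz_1},\ldots,\inner{\br_N,\bz_N})\bmod2.
\]
If $f\in\ca_{N,N}$, then $f\circ\phi$ has width at most $2N\le n$.

Given an example $(\bx,y)$ with uniform $\bx$, we generate $\bz$ block by block. For $j\le N$, draw up to $n$ candidates for $\bz_j$ from its conditional law, and keep the first with $\inner{\br_j,\bz_j}=x_j$. If there is none, keep the last. Draw the later blocks from their conditional laws, and output $(\bz,y)$. The same vectors $\br_j$ are used for all examples.

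For one example, let $\theta_j=|\E(-1)^{\inner{\br_j,\bz_j}}|$, where the expectation is under the conditional law of block $j$ given the prefix generated so far. This prefix is independent of $\br_j$. So the mean of $\theta_j^2$ over $\br_j$ is the collision probability of the block, and $\E\theta_j\le2^{-h(n)/2}$.

If $\theta_j\le\frac12$, then no candidate fits with probability at most $(3/4)^n$. Also, conditioning the block on a uniform value of its parity changes its law by distance $\theta_j/2$. By Markov's inequality, $\Pr[\theta_j>\frac12]\le2\cdot2^{-h(n)/2}$. Summing over blocks and examples, $m$ examples of $f$ are mapped to within distance
\[
O\big(mN(2^{-h(n)/2}+(3/4)^n)\big)
\]
of $m$ examples of $f\circ\phi$ under $\cd_n$, jointly with $\phi$. This distance is negligible. Randomly labeled examples are mapped to randomly labeled examples. Running the given tester, and taking the majority of a constant number of independent repetitions, gives the required tester.\qed

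\end{document}
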